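# Learning from Gaussian Aggregates: Tight Sample Complexity for Any Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private algorithms that see their data only through sums perturbed by Gaussian noise. This class includes DP-SGD with any model and any number of epochs. We show that the distinguishing power of every such algorithm is bounded by that of a single noisy sum of fixed features. As a result, one round is optimal up to a logarithmic factor for testing against a simple null. The same holds for agnostic learning under a known marginal, up to a constant factor in the excess error. With privacy budget $\rho\le1$, learning parities on $d$ bits takes $\Theta(2^{d/2}/\sqrt\rho)$ samples. With a constant budget, learning a single-index model of exponent $k$ takes $d^{k/3+O(1)}$ samples.

## 1 Introduction

### 1.1 Background

Most private learning algorithms repeat one operation. A server announces a vector-valued function, the users evaluate it on their data, and the server receives the sum plus Gaussian noise. This interface goes back to Blum et al. (2005). It underlies DP-SGD (Abadi et al., 2016) and its variants with correlated noise (Denisov et al., 2022). We call it *Gaussian aggregation*.

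One round of Gaussian aggregation releases the mean of a fixed feature map. With many rounds, the server can revisit every record and learn features from its earlier answers. Experiments suggest that fixed features are hard to beat under privacy (Tramèr & Boneh, 2021). It is therefore natural to ask how many samples the interface needs, and how many of them interaction can save.

Standard lower bound techniques do not answer this question. At a constant budget, the noise added to a mean of $N$ records can be of order $1/N$, far below the sampling error. The answers then depend on the particular sample, and the records become dependent once we condition on those answers. To our knowledge, the sample complexity of the multi-round interface has not been determined even for parities, which a general private algorithm learns from $O(d)$ samples (Kasiviswanathan et al., 2011).

### 1.2 Our Contributions

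We associate a feature map $\Phi$ with every protocol and every reference distribution $\nu$. We prove that the protocol can distinguish a distribution $D$ from $\nu$ only if the expectations of $\sum_{i\le N}\Phi(z_i)$ under $D$ and $\nu$ are a constant distance apart. The inequality does not involve the number of rounds or the dimension of the queries. It allows Poisson subsampling, arbitrary public batch orders and linearly correlated noise. It has the following consequences.

- Every test of a simple null against $M$ alternatives can be run in one round, with $O(\log M)$ times as many samples.
- The sample complexity of agnostic learning under a known marginal is characterized by an $L_1$-approximate factorization norm, and a one-round algorithm is nearly optimal.
- For orthogonal classes, including parities and sparse parities, we determine the sample complexity up to absolute constants.
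- For Gaussian single-index models, the exponent of the dimension lies between $k/3$ and $k/3+2$.

### 1.3 Related Works

The closest works are Cheu & Ullman (2021) and Asi et al. (2026). Cheu and Ullman prove square-root lower bounds for selection and agnostic parity learning in the pan-private and one-round robust shuffle models. We adopt their strategy of changing one record at a time. Their argument requires each record to be used once. Indeed, two rounds of shuffling can emulate the central model when most users are honest (Beimel et al., 2020).

Asi et al. prove a lower bound for selection from Gaussian aggregates, with privacy accounted for by composition. They distribute the noise among the users, which gives a local protocol with budget $N\rho$. This reduction cannot give an exponential bound for parities, because a local budget of order $d$ lets a user transmit an entire example. We claim no novelty for selection under composition accounting.

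The restriction to sums matters. Gaussian noise on general low-sensitivity queries nearly matches the exponential mechanism for selection (Leeman & Manurangsi, 2026). Without privacy, SGD with precise gradients is a universal learner, and it is limited to statistical queries when the perturbation exceeds the sampling error (Abbe & Sandon, 2020; Abbe et al., 2021).

Edmonds et al. (2020) characterize non-interactive local privacy by factorization norms. Duality between $L_1$ approximation and hardness of agnostic learning was used for statistical queries by Dachman-Soled et al. (2015). We use both ideas. Our main analytic tool is reverse hypercontractivity (Borell, 1982).

### 1.4 Notations

We denote Euclidean and Hilbert norms by $\|\cdot\|$, total variation distance by $d_{\rm TV}$, and the total mass of $|\Delta|$ by $\|\Delta\|_1$ for a signed measure $\Delta$. For a bounded map $\Phi$ into a Hilbert space, we put $\|\Delta\|_\Phi=\|\int\Phi\,d\Delta\|$. The measure with density $r$ with respect to $\nu$ is $r\nu$, and $\|r\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ refer to $L_2(\nu)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise. All sample spaces are standard Borel and all maps are measurable.

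## 2 Methodology

There are $N$ users, who hold independent records $z_1,\dots,z_N$ from a distribution $D$ on $\mathcal Z$. User $i$ also holds a secret coin $\omega_i$, and $y_0$ is a public coin. The coins and records are mutually independent.

### 2.1 Gaussian Aggregation

A *protocol* consists of maps $\phi_{i,t}$ with values in $\mathbb R^p$. In round $t=1,\dots,T$ it releases
$$y_t=\sum_{i=1}^N\phi_{i,t}(z_i,\omega_i,y_{<t})+w_t,\qquad w_t\overset{iid}\sim\mathcal N(0,I_p).\tag{2.1}$$
The noise scale is absorbed into $\phi_{i,t}$, and $T$ and $p$ are arbitrary finite numbers. The output is any function of the transcript $y=(y_0,\dots,y_T)$. We denote the law of $y$ by $P_D$.

We measure privacy through the likelihood ratio between the presence and the absence of a user, when the noise multiplier is divided by three. For $\zeta=(\zeta_1,\dots,\zeta_T)\in\mathbb R^{pT}$, define
$$L_i(z;y,\zeta)=\mathbb E_{\omega_i}\exp\Big(\sum_{t=1}^T\Big[9\langle\zeta_t,\phi_{i,t}(z,\omega_i,y_{<t})\rangle-\tfrac92\|\phi_{i,t}(z,\omega_i,y_{<t})\|^2\Big]\Big),\tag{2.2}$$
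where $z,y,\zeta$ are held fixed in the expectation. A random pair $(y,\zeta)$ is *admissible* if it is adapted to a filtration $(\mathcal F_t)$ such that $\zeta_t\sim\mathcal N(0,I_p/9)$ is independent of $\mathcal F_{t-1}$. Conditioning on one round at a time gives $\mathbb EL_i(z;y,\zeta)=1$ for every admissible pair. We say that the protocol has *budget* $\rho$ if the following holds.

**(A1)** For all $i$, all $z$, all admissible $(y,\zeta)$ and $\lambda\in\{2,-3\}$,
$$\mathbb E\,L_i(z;y,\zeta)^\lambda\le e^{\lambda(\lambda-1)\rho}.$$

These are two of the moment inequalities that define $\rho$-zero-concentrated differential privacy (Bun & Steinke, 2016), taken at the reduced noise level. In the two standard cases below, the reduction changes the privacy parameter only by a constant factor (Lemma C.1).

- *Bounded sensitivity.* If always $\sum_t\|\phi_{i,t}\|^2\le\mu^2$, then (A1) holds with $\rho=9\mu^2/2$. This covers adaptive composition, individual privacy filters, cyclic or publicly shuffled batches, and matrix mechanisms.
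- *Poisson subsampling.* DP-SGD with sampling rate $q$ and noise multiplier $\sigma\ge\sigma_0$ satisfies (A1) with $\rho=C(\sigma_0)Tq^2/\sigma^2$.

### 2.2 The Feature Map of a Protocol

We realize the noise $w=(w_1,\dots,w_T)$ as a sum of four independent Gaussian *shares*:
$$w=u+v+v'+v'',\qquad u,v,v'\sim\mathcal N(0,I/9),\quad v''\sim\mathcal N(0,6I/9).\tag{2.3}$$
Fix a reference distribution $\nu$. Algorithm 1 draws a random feature without using any real data.

> **Algorithm 1** `Feature`$(\nu)$
> 1. Draw $N$ synthetic records from $\nu$, the coins, and the shares in (2.3).
> 2. Run the protocol on them to obtain $y$.
> 3. Draw $i$ uniformly from $\{1,\dots,N\}$.
> 4. Return the function $z\mapsto L_i(z;y,u)-1$.

We regard the returned value at $z$ as an element of the $L_2$ space of the random triple $(i,y,u)$, and denote it by $\Phi(z)$. For a signed measure $\Delta$ of total mass zero,
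$$\|\Delta\|_\Phi^2=\frac1N\sum_{i=1}^N\mathbb E_\nu\Big(\int L_i(z;y,u)\,\Delta(dz)\Big)^2.\tag{2.4}$$

The reason for this construction is as follows. The effect of changing the distribution of one record is an integral of $L_i(\cdot\,;y,v)$. We can control this integral when the other records follow $\nu$. However, we also need to control it after they have been changed, and we cannot condition on $v$, since $v$ is the noise that hides the record. The transcript depends on the shares only through their sum, so $u$ is a replicate of $v$. We therefore monitor the integral at $u$, and use reverse hypercontractivity to transfer the bound to $v$.

### 2.3 The One-Round Learner

For learning, a record is $z=(x,b)\in\mathcal X\times\{\pm1\}$, and $x$ has a known marginal $\pi$. For $m:\mathcal X\to[-1,1]$, let $D_m$ be the distribution with $\mathbb E[b\mid x]=m(x)$. Let $\mathcal C$ be a class of $M$ functions from $\mathcal X$ to $\{\pm1\}$. Define
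$$\Gamma_\alpha=\inf\Big\{\max_{f\in\mathcal C}\|a_f\|:\ \sup_x\|\Psi(x)\|\le1,\ \ \max_{f\in\mathcal C}\mathbb E_\pi\big|f(x)-\langle a_f,\Psi(x)\rangle\big|\le\alpha\Big\},\tag{2.5}$$
where the infimum is over maps $\Psi$ and vectors $a_f$ in Euclidean spaces of any dimension.

> **Algorithm 2** `OneRound`$(\Psi,\{a_f\},\rho)$
> 1. Set $\mu=\sqrt{2\rho/9}$.
> 2. Release $y_1=\mu\sum_ib_i\Psi(x_i)+w_1$.
> 3. Return an $f\in\mathcal C$ that maximizes $\langle a_f,y_1\rangle$.

## 3 Theoretical Results

We summarize the rates in Section 3.1. The comparison inequality and its application to testing are in Section 3.2. Sections 3.3 and 3.4 treat general classes and two concrete families.

### 3.1 An Overview

Each lower bound in the table holds for any number of rounds and any budget $\rho\le1$. Any other constant can replace $1$, at the price of different constants in the bounds.

| Problem | Lower bound | Upper bound | Rounds in the upper bound |
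|---|---|---|---|
| Agnostic learning | $\frac{\Gamma_\alpha}{\alpha\sqrt\rho}+\frac1{\alpha^2}$ | $\big(\frac{\Gamma_{\alpha/3}}{\alpha\sqrt\rho}+\frac1{\alpha^2}\big)\log M$ | $1$ |
| Orthogonal class, signal $\alpha$ | $\frac{\sqrt M}{\alpha\sqrt\rho}+\frac{\log M}{\alpha^2}$ | the same | $\lceil\log_4M\rceil$ |
| Single-index model, fixed link and $\rho$ | $d^{k/3}$ | $d^{k/3+2}$ | $1$ |

For comparison, at constant accuracy and privacy, the exponential mechanism (McSherry & Talwar, 2007) needs $O(\log M)$ samples for the first two problems and $O(d)$ for the third.

### 3.2 Comparison with a Single Release

**Theorem 3.1** (comparison). *Suppose that a protocol satisfies (A1). For any $\nu$, the map $\Phi$ of Section 2.2 satisfies $\sup_z\|\Phi(z)\|^2\le e^{2\rho}-1$. Moreover, for all distributions $D$ and $\nu'$,*
$$d_{\rm TV}(P_D,P_\nu)\le d_{\rm TV}(\nu'^{\otimes N},\nu^{\otimes N})+2e^{2\rho}\big(N\|D-\nu'\|_\Phi\big)^{2/3}.\tag{3.1}$$

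With $\nu'=\nu$, the first term vanishes. The quantity $N\|D-\nu\|_\Phi$ is the distance between the means of the release $\sum_i\Phi(z_i)$ under the two hypotheses. The same $\Phi$ serves every $D$. Other choices of $\nu'$ let us discard the part of $D-\nu$ that is hidden by sampling error, which leads to the next result.

**Theorem 3.2** (testing). *Let $\mathcal Z$ be finite and $\rho\le1$. Fix $\nu$ and a protocol with $N$ users and budget $\rho$. There is a one-round protocol with $O(N)$ users and budget $\rho$ whose transcript laws $P'$ satisfy, for every $D$,*
$$d_{\rm TV}(P_D,P_\nu)\ge1/3\quad\Longrightarrow\quad d_{\rm TV}(P'_D,P'_\nu)\ge1/3 .$$
*In addition, suppose that the original protocol tests $\nu$ against a set of $M\ge2$ alternatives with both error probabilities at most $1/3$. Then so does a one-round protocol with $O(N\log M)$ users and budget $\rho$.*

### 3.3 Agnostic Learning

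A protocol *$\alpha$-learns* $\mathcal C$ if, under every $D_m$, it outputs with probability at least $2/3$ a function $h:\mathcal X\to\{\pm1\}$ such that
$$\langle m,h\rangle_\pi\ge\max_{f\in\mathcal C}\langle m,f\rangle_\pi-\alpha .$$
This means that the excess classification error is at most $\alpha/2$. The function $h$ need not belong to $\mathcal C$. We make one assumption on the class.

**(B1)** $\mathcal X$ is finite and $\mathcal C$ is closed under negation.

**Theorem 3.3** (agnostic learning). *Suppose that (B1) holds, $\alpha\in(0,1/2]$ and $\rho\le1$. The least number $N^*$ of users with which a protocol of budget $\rho$ can $\alpha$-learn $\mathcal C$ satisfies*
$$\frac{\Gamma_\alpha}{\alpha\sqrt\rho}+\frac1{\alpha^2}\ \lesssim\ N^*\ \lesssim\ \Big(\frac{\Gamma_{\alpha/3}}{\alpha\sqrt\rho}+\frac1{\alpha^2}\Big)\log M.$$
*The upper bound is attained by Algorithm 2.*

In particular, suppose that DP-SGD on some network $\alpha$-learns $\mathcal C$ from $N$ samples. Then one release of features chosen before seeing the data $3\alpha$-learns $\mathcal C$ from $O(N\log M)$ samples.

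### 3.4 Orthogonal Classes and Single-Index Models

For orthogonal classes the logarithmic gap can be closed, and the lower bound also holds for noiseless labels.

**Theorem 3.4** (orthogonal classes). *Let $f_1,\dots,f_M:\mathcal X\to\{\pm1\}$ be orthonormal under $\pi$, with $M\ge32$. Let $\alpha\in(0,1]$ and $\rho\le1$. Consider protocols of budget $\rho$ that, under each $D_{\alpha f_j}$, output $h:\mathcal X\to\{\pm1\}$ with $\langle h,f_j\rangle_\pi\ge1/2$ with probability at least $2/3$. The least number of users of such a protocol is*
$$N^*\asymp\frac{\sqrt M}{\alpha\sqrt\rho}+\frac{\log M}{\alpha^2}.$$

Under the uniform distribution, noiseless parities therefore take $\Theta(2^{d/2}/\sqrt\rho)$ samples, and $k$-sparse parities take $\Theta\big(\binom dk^{1/2}/\sqrt\rho\big)$.

For single-index models, let $\pi=\mathcal N(0,I_d)$ and $\mathbb E[b\mid x]=g(\langle\theta,x\rangle)$, where $\theta$ is an unknown unit vector.

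**(B2)** The link $g:\mathbb R\to[-1,1]$ has normalized Hermite coefficients $\hat g_0=\dots=\hat g_{k-1}=0$ and $\hat g_k\ne0$, for some $k\ge1$.

**Theorem 3.5** (single-index models). *Suppose that (B2) holds, $\rho\le1$, and $d$ is sufficiently large in terms of $g$. Let $N^*$ be the least number of users with which a protocol of budget $\rho$ outputs, for every $\theta$, a unit vector $\hat\theta$ such that $|\langle\hat\theta,\theta\rangle|\ge1/2$ with probability at least $2/3$. Then, with constants depending only on $g$,*
$$d^{k/3}\rho^{-1/3}\ \lesssim\ N^*\ \lesssim\ d^{k/3+2}\rho^{-1/2}.$$

**Remark 3.6.** For large $k$, this exponent is smaller than the exponent $k/2$ known for efficient statistical query algorithms (Damian et al., 2024). Our lower bound makes no computational assumption, and our upper bound uses exponential time after the release.

**Remark 3.7.** The proof of Theorem 3.4 gives $N\ge e^{-4\rho}\sqrt M/(8\alpha)$ for every $\rho>0$. Hence, learning parities from polynomially many samples requires $\rho=\Omega(d)$.

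## 4 Discussion

We have bounded multi-round Gaussian aggregation by a single release of fixed features. The comparison is accurate enough to give matching rates. It shows that additional epochs, subsampling and linear noise correlation save few samples in testing and in agnostic learning under a known marginal.

Our results concern algorithms whose whole transcript is protected by Gaussian noise, with secret coins that are independent across users. We do not claim that one round suffices for realizable learning or for unknown marginals. It remains open to close the gap in Theorem 3.3 for every class, and to find the constant term of the exponent in Theorem 3.5.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

Abbe, E. and Sandon, C. On the universality of deep learning. *NeurIPS*, 2020.

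Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Asi, H., Feldman, V., Nelson, J., Nguyen, H. L., Talwar, K., and Zhou, S. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.

Beimel, A., Haitner, I., Nissim, K., and Stemmer, U. On the round complexity of the shuffle model. *TCC*, 2020.

Blum, A., Dwork, C., McSherry, F., and Nissim, K. Practical privacy: the SuLQ framework. *PODS*, 2005.

Borell, C. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

Bun, M. and Steinke, T. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

Cheu, A. and Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

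Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.

Denisov, S., McMahan, H. B., Rush, K., Smith, A., and Thakurta, A. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

Hopkins, S. B., Schramm, T., Shi, J., and Steurer, D. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*, 2016.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing*, 40, 2011.

Leeman, E. and Manurangsi, P. Nearly-optimal private selection via Gaussian mechanism. *FORC*, 2026.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

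Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Tramèr, F. and Boneh, D. Differentially private learning needs better features (or much more data). *ICLR*, 2021.

## A Proofs of Main Results

A *run* is an execution of (2.1) with the noise split as in (2.3). We also consider runs in which the term of one user is deleted from every round. In any run, the pairs $(y,u)$, $(y,v)$ and $(y,v')$ are admissible: let $\mathcal F_t$ be generated by all records, all coins, and the shares of rounds $1,\dots,t$. Throughout, we write $s=u+v''$.

**Proof of Theorem 3.1.** The bound on $\|\Phi(z)\|^2$ follows from $\mathbb EL_i=1$ and (A1) with $\lambda=2$.

Let $\Delta=D-\nu'$ and $\gamma=\|\Delta\|_\Phi$. Define the deterministic functions
$$U_i(y,\zeta)=\int L_i(z;y,\zeta)\,\Delta(dz),\qquad H=\Big(\frac1N\sum_iU_i^2\Big)^{1/2},\qquad R(y,s)=\mathbb E_\xi\, H\big(y,\tfrac s7+\xi\big)^2,$$
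where $\xi\sim\mathcal N(0,\frac2{21}I)$. We set $U_i=0$ where the integral does not converge absolutely. This is a null event for every admissible pair, since $\mathbb EL_i=1$.

Fix a set $A$ of transcripts and a number $\beta>0$. Consider the event
$$F=\{y\in A,\ R(y,s)\le\beta\}.$$
By (B.1) and (2.4), $\mathbb E_\nu R(y,s)=\gamma^2$. Markov's inequality gives
$$\mathbb P_\nu(F)\ge P_\nu(A)-\gamma^2/\beta.\tag{A.1}$$

For $\tau\in[0,1]$, let $\mathbb P_\tau$ refer to the run with i.i.d. records from $D_\tau=\nu'+\tau\Delta$. Let $\mathbb P_\tau^{-i}$ refer to the same run with user $i$ deleted. The probability $\mathbb P_\tau(F)$ is the integral of a fixed bounded function of the records against $D_\tau^{\otimes N}$, so it is a polynomial in $\tau$. We differentiate by the product rule and apply Lemma B.1 with the share $v$. This gives
$$\frac d{d\tau}\mathbb P_\tau(F)=\sum_{i=1}^N\mathbb E_\tau^{-i}\big[\mathbf 1_F\,U_i(y,v)\big].\tag{A.2}$$

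Next, we use the share $v'$ to bring the $N$ terms under a common measure. Let $\Lambda_i=\int L_i(z;y,v')D_\tau(dz)$. By Jensen's inequality and (A1), $\mathbb E_\tau^{-i}\Lambda_i^{-3}\le e^{12\rho}$. By Hölder's inequality,
$$\begin{aligned}\mathbb E_\tau^{-i}\big[\mathbf 1_F|U_i(y,v)|\big]&\le\Big(\mathbb E_\tau^{-i}\big[\mathbf 1_F|U_i(y,v)|^{4/3}\Lambda_i\big]\Big)^{3/4}\big(\mathbb E_\tau^{-i}\Lambda_i^{-3}\big)^{1/4}\\&\le e^{3\rho}\Big(\mathbb E_\tau\big[\mathbf 1_F|U_i(y,v)|^{4/3}\big]\Big)^{3/4}.\end{aligned}$$
The last step is Lemma B.1 with the share $v'$. It applies because $\mathbf 1_F|U_i(y,v)|^{4/3}$ is a function of $(y,u,v,v'')$.

We sum over $i$, using the concavity of $a\mapsto a^{3/4}$ and the inequality $N^{-1}\sum_i|U_i|^{4/3}\le H^{4/3}$. By (A.2) and Lemma B.2,
$$\Big|\frac d{d\tau}\mathbb P_\tau(F)\Big|\le Ne^{3\rho}\Big(\mathbb E_\tau\big[H(y,v)^{4/3}\mathbf 1\{R(y,s)\le\beta\}\big]\Big)^{3/4}\le Ne^{3\rho}\sqrt\beta .$$
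We have $P_D(A)\ge\mathbb P_1(F)$ and $\mathbb P_0(F)\ge\mathbb P_\nu(F)-d_{\rm TV}(\nu'^{\otimes N},\nu^{\otimes N})$. Together with (A.1), these bounds give
$$P_\nu(A)-P_D(A)\le d_{\rm TV}(\nu'^{\otimes N},\nu^{\otimes N})+\gamma^2/\beta+Ne^{3\rho}\sqrt\beta .$$
Choose $\beta^{3/2}=\gamma^2/(Ne^{3\rho})$, or let $\beta\downarrow0$ if $\gamma=0$. Taking the supremum over $A$ proves (3.1). ∎

From now on, when $\rho\le1$, we use that $\|\Phi(z)\|^2\le e^{2\rho}-1\le7\rho$.

**Proof of Theorem 3.2.** As $\mathcal Z$ is finite, we may regard $\Phi$ as a map into a Euclidean space. The new protocol has $n=CN$ users, for a large absolute constant $C$, and releases $y_1=\frac16\sum_i\Phi(z_i)+w_1$. By Lemma C.1, its budget is at most $\frac92\cdot\frac{7\rho}{36}\le\rho$.

Suppose that $d_{\rm TV}(P_D,P_\nu)\ge1/3$. By Lemma B.3, there is an absolute $c>0$ such that $\int\Phi\,d(D-\nu)$ lies outside the compact convex set
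$$\Big\{\int r\Phi\,d\nu+e:\ \mathbb E_\nu r=0,\ \|r\|_\nu\le c/\sqrt N,\ \|e\|\le c/N\Big\}.$$
A separating vector $a$ gives a function $f=\langle a,\Phi\rangle$ with
$$\mathbb E_Df-\mathbb E_\nu f>c\sqrt{\operatorname{Var}_\nu(f)/N}+c\|a\|/N.$$
Scale $a$ so that the left side equals one. Then $\operatorname{Var}_\nu(f)\le N/c^2$, $\|a\|\le N/c$ and $|f|\le3N/c$. Write
$$6\langle a,y_1\rangle-n\mathbb E_\nu f=S+W,\qquad S=\sum_{i=1}^n\big(f(z_i)-\mathbb E_\nu f\big),\quad W\sim\mathcal N(0,36\|a\|^2).$$
For large $C$, Chebyshev's inequality gives $\mathbb P(|W|\ge n/4)\le0.01$ and $\mathbb P_\nu(S\ge n/4)\le0.01$.

Under $D$, the mean of $S$ is $n$. Let $V$ be its variance. If $V\le n^2/32$, then $\mathbb P_D(S\ge3n/4)\ge1/2$ by Chebyshev's inequality. Otherwise, since the centered summands are bounded by $6N/c$, the Berry–Esseen theorem gives
$$\mathbb P_D(S\ge n)\ge\tfrac12-O\big(N/(c\sqrt V)\big)\ge0.45$$
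for large $C$. Thus the event $E_D=\{S+W\ge n/2\}$ has probability at least $0.44$ under $D$ and at most $0.02$ under $\nu$. This proves the first claim.

For the second claim, every alternative $D$ satisfies $d_{\rm TV}(P_D,P_\nu)\ge1/3$. Run the new protocol on $O(\log M)$ disjoint groups of users, in disjoint blocks of coordinates. Reject if, for some alternative $D$, the event $E_D$ occurs in at least a quarter of the groups. Hoeffding's inequality and a union bound control both errors. ∎

**Proof of Theorem 3.3.** We begin with the lower bound. Take a protocol that $\alpha$-learns $\mathcal C$, and let $\Phi$ be its feature map for $\nu=D_0$. Put
$$\Psi(x)=\frac{\Phi(x,1)-\Phi(x,-1)}{2\sqrt{7\rho}}.$$
Then $\|\Psi(x)\|\le1$, the values of $\Psi$ span a finite-dimensional space, and $\|D_{\pm m}-\nu\|_\Phi=\sqrt{7\rho}\,\|\mathbb E_\pi[m\Psi]\|$.

Suppose that $\langle m,f\rangle_\pi>\alpha$ for some $f\in\mathcal C$. A successful output under $D_m$ has $\langle m,h\rangle_\pi>0$. By (B1), a successful output under $D_{-m}$ has $\langle m,h\rangle_\pi<0$. Hence $d_{\rm TV}(P_{D_m},P_{D_{-m}})\ge1/3$, and so
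$$\max_\pm d_{\rm TV}(P_{D_{\pm m}},P_\nu)\ge1/6.\tag{A.3}$$
Theorem 3.1 with $\nu'=\nu$ now gives
$$\|\mathbb E_\pi[m\Psi]\|\ge\gamma:=c/(N\sqrt\rho)$$
for an absolute $c>0$. The same conclusion applies to $\tau m$ whenever $\alpha/\langle m,f\rangle_\pi<\tau\le1$. Therefore $\langle m,f\rangle_\pi\le(\alpha/\gamma)\|\mathbb E_\pi[m\Psi]\|$.

Combining this with the case $\langle m,f\rangle_\pi\le\alpha$, we obtain, for each $f\in\mathcal C$,
$$\max_{m:\mathcal X\to[-1,1]}\ \min_{\|a\|\le\alpha/\gamma}\ \big\langle m,\,f-\langle a,\Psi\rangle\big\rangle_\pi\le\alpha .$$
Both sets are compact and convex, and the objective is affine in each variable. By the minimax theorem, there is $a_f$ with $\|a_f\|\le\alpha/\gamma$ and $\mathbb E_\pi|f-\langle a_f,\Psi\rangle|\le\alpha$. Thus $\Gamma_\alpha\le\alpha N\sqrt\rho/c$.

Finally, take $m=2\alpha f$. Then $\mathrm{KL}(D_{\pm m}\|\nu)\le\chi^2(D_{\pm m}\|\nu)=4\alpha^2$. By (A.3) and Pinsker's inequality, $N\gtrsim\alpha^{-2}$.

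For the upper bound, choose $\Psi$ and $\{a_f\}$ feasible for (2.5) at level $\alpha/3$, with $\max_f\|a_f\|\le\Gamma:=2\Gamma_{\alpha/3}$. Let $\tilde f=\langle a_f,\Psi\rangle$. The score $\langle a_f,y_1\rangle/(N\mu)$ is the average of $b_i\tilde f(x_i)$ plus a centered Gaussian of standard deviation at most $\Gamma/(N\mu)$. Its mean is within $\alpha/3$ of $\langle m,f\rangle_\pi$. Moreover, $|\tilde f|\le\Gamma$ and
$$\mathbb E\tilde f^2\le2+2\mathbb E(\tilde f-f)^2\le2+2(1+\Gamma)\alpha/3.$$
By Bernstein's inequality, the Gaussian tail bound and a union bound, all scores are within $\alpha/6$ of their means with probability at least $2/3$, once
$$N\ge C\Big(\frac{(1+\Gamma\alpha)\log M}{\alpha^2}+\frac{\Gamma\sqrt{\log M}}{\alpha\mu}\Big).$$
On this event every score is within $\alpha/2$ of $\langle m,f\rangle_\pi$, so the maximizer is $\alpha$-optimal. Since $\rho\le1$ and $M\ge2$, this sample size is within the stated bound. ∎

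**Proof of Theorem 3.4.** Let $\nu$ have marginal $\pi$ and uniform independent labels, and write $D^{(j)}=D_{\alpha f_j}=(1+\alpha bf_j)\nu$. By Bessel's inequality, any $h$ has $\langle h,f_j\rangle_\pi\ge1/2$ for at most four indices $j$. The success probability under $\nu$, averaged over $j$, is therefore at most $4/M$. Hence the average of $d_{\rm TV}(P_{D^{(j)}},P_\nu)$ is at least $1/2$.

The functions $bf_j(x)$ are orthonormal in $L_2(\nu)$. Applying Bessel's inequality to each coordinate of $\Phi$ gives
$$\sum_j\|D^{(j)}-\nu\|_\Phi^2\le\alpha^2\,\mathbb E_\nu\|\Phi\|^2\le\alpha^2(e^{2\rho}-1).$$
By Theorem 3.1 and Jensen's inequality, $\frac12\le2e^{2\rho}\big(N^2\alpha^2(e^{2\rho}-1)/M\big)^{1/3}$. That is,
$$N\ge\frac{e^{-3\rho}\sqrt M}{8\alpha\sqrt{e^{2\rho}-1}}.$$
This gives the first term of the lower bound, and also Remark 3.7.

For the second term, note that $\mathrm{KL}(D^{(j)}\|\nu)\le\alpha^2$. Data processing to the success event, and convexity of the divergence, give
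$$N\alpha^2\ge\tfrac23\log(M/4)-\log2\ge\tfrac15\log M.$$

For the upper bound we use successive elimination. Let $T=\lceil\log_4M\rceil$, $M_t=4^{T-t}$ and $\mu^2=2\rho/9$. Start with $S_0=\{1,\dots,M\}$. In round $t$, each user contributes
$$\mu\,2^{-t/2}M_{t-1}^{-1/2}\,\big(bf_j(x)\big)_{j\in S_{t-1}},$$
padded with zeros. Let $S_t$ consist of the $M_t$ indices with the largest released values. The output is the function indexed by the only element of $S_T$. The squared norms of a user's contributions sum to at most $\mu^2$, so the budget is $\rho$.

After rescaling, each value in round $t$ is an empirical correlation plus fresh Gaussian noise of variance
$$2^tM_{t-1}/(N\mu)^2\le16M2^{-t}/(N\mu)^2.$$
If $N\ge32\alpha^{-2}\log(12M)$, Hoeffding's inequality shows that, with probability at least $5/6$, all empirical correlations are within $\alpha/4$ of their means. These means are $\alpha$ for the true index and $0$ for the others. Condition on such a sample.

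Each noise variable in round $t$ has absolute value at least $\alpha/4$ with probability at most $p_t=256M2^{-t}/(N\mu\alpha)^2$. The true index is eliminated only if this happens to its own noise, or to at least $M_t=M_{t-1}/4$ others. By Markov's inequality, this has conditional probability at most $5p_t$. Finally, $\sum_t5p_t\le1/6$ once $N\ge88\sqrt M/(\alpha\mu)$. ∎

**Proof of Theorem 3.5.** Let $\nu$ have marginal $\mathcal N(0,I_d)$ and uniform independent labels. The model with parameter $\theta$ is $(1+r_\theta)\nu$, where $r_\theta=b\,g(\langle\theta,x\rangle)$. Draw $\theta$ and $\theta'$ independently and uniformly from the sphere.

Under $\nu$, the output is independent of $\theta$, so it succeeds with probability at most $4/d$. For $d\ge24$, the average distance between the transcript law and $P_\nu$ is thus at least $1/2$. By Lemma C.3,
$$|\langle r_\theta,r_{\theta'}\rangle_\nu|=\Big|\sum_{j\ge k}\hat g_j^2\langle\theta,\theta'\rangle^j\Big|\le|\langle\theta,\theta'\rangle|^k .$$
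Also, $\mathbb E\langle\theta,\theta'\rangle^{2k}\le(2k-1)!!\,d^{-k}$. Lemma B.4 then gives $N^3\rho\gtrsim d^k/(2k-1)!!$, which is the lower bound.

For the upper bound we use a partial trace (Hopkins et al., 2016; Damian et al., 2024). We choose the number of contracted indices to balance sampling error against privacy noise. Constants may now depend on $g$.

Let $j=\lfloor k/3\rfloor$ and $\ell=k-2j\ge1$. With the tensor $\mathrm{He}$ of Lemma C.3, define an order-$\ell$ tensor $\Psi(x)$ by
$$\langle a,\Psi(x)\rangle=\langle a\otimes I_d^{\otimes j},\mathrm{He}(x)\rangle .$$
That lemma gives
$$\mathbb E[b\Psi(x)]=\hat g_k\theta^{\otimes\ell},\qquad\mathbb E\langle a,\Psi(x)\rangle^2\le d^j\|a\|^2.$$
Hypercontractivity for each of the $d^\ell$ coordinates, with Minkowski's inequality, gives $(\mathbb E\|\Psi\|^{3k})^{1/(3k)}\lesssim d^{(\ell+j)/2}$.

Set $B=d^{(\ell+j)/2+1/3}$ and $\tilde\Psi=\Psi\,\mathbf 1\{\|\Psi\|\le B\}$. Then $\mathbb P(\|\Psi\|>B)\lesssim d^{-k}$. By the Cauchy–Schwarz inequality, the truncation changes the mean by $O(d^{(j-k)/2})=o(1)$ in every unit direction.

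Divide the users into $Cd$ groups of size $n$, and give each group its own block of coordinates. Each user contributes $\mu b\tilde\Psi(x)/B$, where $\mu^2=2\rho/9$. For a fixed unit vector $\vartheta$, each group yields an independent estimate of $\hat g_k\langle\vartheta,\theta\rangle^\ell$. This estimate has bias $o(1)$ and variance at most $d^j/n+B^2/(n\mu)^2$. For $n=\lceil C'(d^j+B/\mu)\rceil$, its error is at most $|\hat g_k|/8$ with probability at least $3/4$.

Take a $1/(8\ell)$-net of the sphere, of size $e^{O(d)}$. For large $C$, Hoeffding's inequality shows that, with probability at least $2/3$, the median over the groups has error at most $|\hat g_k|/8$ at every net point. Output the net point with the largest absolute median.

Some net point has $\langle\vartheta,\theta\rangle^\ell\ge7/8$, so the output has $|\langle\hat\theta,\theta\rangle|\ge|\langle\hat\theta,\theta\rangle|^\ell\ge5/8$. Finally, $(\ell+j)/2=(k-j)/2\le(k+1)/3$. The number of users is therefore $O(d^{k/3+5/3}/\sqrt\rho)$. ∎

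## B Lemmas on Bounding Distances between Transcripts

**Lemma B.1** (inserting a user). *Let $\zeta$ be the share $v$ or $v'$, and let $\eta$ collect the other three shares. Fix the distribution of the records of all users other than $i$. Let $\mathbb E^{i\leftarrow z}$ refer to the run in which user $i$ holds $z$, and $\mathbb E^{-i}$ to the run with user $i$ deleted. For every function $G\ge0$,*
$$\mathbb E^{i\leftarrow z}G(y,\eta)=\mathbb E^{-i}\big[G(y,\eta)\,L_i(z;y,\zeta)\big].$$

**Proof of Lemma B.1.** Condition on $y_0$, on $\eta$, and on the records and coins of the other users. Let $e_t(y_{<t})$ be the sum of their contributions in round $t$ and of the round-$t$ shares in $\eta$. Let $\varphi$ be the density of $\mathcal N(0,I_p/9)$.

With user $i$ deleted, $(y_1,\dots,y_T)$ has density $\prod_t\varphi(y_t-e_t)$, and $y_t-e_t=\zeta_t$. With user $i$ present, the density is
$$\mathbb E_{\omega_i}\prod_t\varphi\big(y_t-e_t-\phi_{i,t}(z,\omega_i,y_{<t})\big).$$
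The ratio of these two densities is (2.2), evaluated at $\zeta_t=y_t-e_t$. ∎

**Lemma B.2** (exchanging shares). *Let $H\ge0$ be a deterministic function, and put $R(y,s)=\mathbb E_\xi H(y,s/7+\xi)^2$ with $\xi\sim\mathcal N(0,\frac2{21}I)$. In any run, let $\mathcal G$ be generated by the records, the coins and the total noise $w$. Then*
$$R(y,s)=\mathbb E\big[H(y,u)^2\mid\mathcal G,s\big],\tag{B.1}$$
*and, for every $\beta>0$,*
$$\mathbb E\big[H(y,v)^{4/3}\,\mathbf 1\{R(y,s)\le\beta\}\big]\le\beta^{2/3}.$$

**Proof of Lemma B.2.** The transcript $y$ is $\mathcal G$-measurable. The vector $u-s/7$ has law $\mathcal N(0,\frac2{21}I)$. It is independent of $(s,v,v')$, the records and the coins. Since $w=s+v+v'$, this proves (B.1).

Now condition on $\mathcal G$, so that $y$ is fixed. The shares remain jointly Gaussian. Both $u$ and $v$ have conditional law $\mathcal N(w/9,\frac8{81}I)$, and
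$$\operatorname{Cov}(s\mid\mathcal G)=\tfrac{14}{81}I,\qquad\operatorname{Cov}(u,s\mid\mathcal G)=\tfrac2{81}I.$$
The conditional correlation of $u$ and $s$ is therefore $1/\sqrt{28}<1/5$. Write
$$\kappa=\mathbb P\big(R(y,s)\le\beta\mid\mathcal G\big),\qquad J=\mathbb E[H(y,u)^{8/5}\mid\mathcal G]=\mathbb E[H(y,v)^{8/5}\mid\mathcal G].$$
We may assume that $\kappa>0$. By (B.1) and Lemma C.2 with both exponents equal to $4/5$,
$$\beta\kappa\ge\mathbb E\big[\mathbf 1\{R(y,s)\le\beta\}\,H(y,u)^2\mid\mathcal G\big]\ge\kappa^{5/4}J^{5/4}.$$
Hence $J\le\beta^{4/5}\kappa^{-1/5}$. By Hölder's inequality,
$$\mathbb E\big[H(y,v)^{4/3}\mathbf 1\{R(y,s)\le\beta\}\mid\mathcal G\big]\le J^{5/6}\kappa^{1/6}\le\beta^{2/3}.$$
Taking expectations finishes the proof. ∎

**Lemma B.3** (sampling error). *Suppose that (A1) holds with $\rho\le1$, and let $\Phi$ be the feature map for $\nu$. For every $D$ and every $r\in L_2(\nu)$ with $\mathbb E_\nu r=0$,*
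$$d_{\rm TV}(P_D,P_\nu)^3\lesssim N\|r\|_\nu^2+N^2\|D-\nu-r\nu\|_\Phi^2.$$

**Proof of Lemma B.3.** Put $a=N\|r\|_\nu^2$. We may assume that $a\le1$. Let $\delta=\mathbb E_\nu(1+r)_-$, which is at most $\|r\|_\nu^2/4$. Define the probability measure
$$\nu'=\frac{(1+r)_+}{1+\delta}\,\nu .$$
Taking the positive part is a 1-Lipschitz map, so it does not increase variance. Hence $\chi^2(\nu'\|\nu)\le\|r\|_\nu^2$, and Pinsker's inequality gives $d_{\rm TV}(\nu'^{\otimes N},\nu^{\otimes N})\le\sqrt a$.

Moreover, $\|\nu'-(1+r)\nu\|_1\le2\delta$ and $\|\Phi\|\le\sqrt7$. Therefore
$$N\|D-\nu'\|_\Phi\le N\|D-\nu-r\nu\|_\Phi+2a.$$
Substitute these two bounds into (3.1), and use $a^{1/2}\le a^{1/3}$ and $a^{2/3}\le a^{1/3}$. ∎

The quantity $Q$ in the next lemma is the cross-predictability of Abbe & Sandon (2020), written for density ratios.

**Lemma B.4** (random alternatives). *Suppose that (A1) holds with $\rho\le1$. Let $D_\theta=(1+r_\theta)\nu$ be distributions with $\sup_\theta\|r_\theta\|_\nu<\infty$. Let $\theta,\theta'$ be i.i.d., and put $Q=\mathbb E\langle r_\theta,r_{\theta'}\rangle_\nu^2$. Then*
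$$\big(\mathbb E\,d_{\rm TV}(P_{D_\theta},P_\nu)\big)^3\lesssim(N^3\rho\,Q)^{1/2}.$$

**Proof of Lemma B.4.** The operator $\Sigma=\mathbb E[r_\theta\otimes r_\theta]$ on $L_2(\nu)$ is positive and has finite trace. Its eigenvalues satisfy $\sum_j\lambda_j^2=Q$. Fix $\lambda>0$, and let $\Pi$ be the projection onto the eigenspaces with eigenvalue larger than $\lambda$. Since $\Sigma$ annihilates constants, $\Pi r_\theta$ has mean zero. We have
$$\mathbb E\|\Pi r_\theta\|_\nu^2=\sum_{\lambda_j>\lambda}\lambda_j\le Q/\lambda .$$
Let $\Phi_l$ be the coordinates of $\Phi$ in an orthonormal basis. Then
$$\mathbb E\|(r_\theta-\Pi r_\theta)\nu\|_\Phi^2=\sum_l\big\langle\Phi_l,(I-\Pi)\Sigma(I-\Pi)\Phi_l\big\rangle_\nu\le\lambda\,\mathbb E_\nu\|\Phi\|^2\le7\rho\lambda .$$
By Lemma B.3 with $r=\Pi r_\theta$ and Jensen's inequality, the left side of the claim is $O(NQ/\lambda+N^2\rho\lambda)$. Taking the infimum over $\lambda>0$ gives the result. ∎

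## C Technical Lemmas

**Lemma C.1** (budgets).

*(a) If $\sum_t\|\phi_{i,t}(z,\omega,y_{<t})\|^2\le\mu^2$ for all $i,z,\omega,y$, then (A1) holds with $\rho=9\mu^2/2$.*

*(b) Suppose that $\phi_{i,t}=\omega_{i,t}G_t(z,y_{<t})/\sigma$, where $\|G_t\|\le1$, the $\omega_{i,t}$ are independent Bernoulli$(q)$ variables, and $\sigma\ge\sigma_0>0$. Then (A1) holds with $\rho=C(\sigma_0)Tq^2/\sigma^2$.*

**Proof of Lemma C.1.** For (a), the map $a\mapsto a^\lambda$ is convex on $(0,\infty)$ for both values of $\lambda$, so by Jensen's inequality we may fix the coin in (2.2). The $\lambda$-th power of the exponential in (2.2) equals
$$\exp\Big(\sum_t\big[9\lambda\langle\zeta_t,\phi_{i,t}\rangle-\tfrac92\lambda^2\|\phi_{i,t}\|^2\big]\Big)\cdot\exp\Big(\tfrac92\lambda(\lambda-1)\sum_t\|\phi_{i,t}\|^2\Big).$$
The first factor has mean one by admissibility. The second is at most $e^{\lambda(\lambda-1)\rho}$.

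For (b), we have $L_i=\prod_t(1+q(X_t-1))$. Given $\mathcal F_{t-1}$, the variable $\log X_t$ has law $\mathcal N(-a_t/2,a_t)$, where $a_t=9\|G_t\|^2/\sigma^2\le9/\sigma_0^2$. For $\lambda\in\{2,-3\}$, Taylor's formula gives
$$\big(1+q(X_t-1)\big)^\lambda\le1+\lambda q(X_t-1)+\tfrac12\lambda(\lambda-1)q^2(X_t-1)^2(1+X_t^{-5}).$$
The linear term has conditional mean zero. Since $\mathbb E[X_t^n\mid\mathcal F_{t-1}]=e^{n(n-1)a_t/2}$, the conditional mean of $(X_t-1)^2(1+X_t^{-5})$ is a smooth function of $a_t$ that vanishes at zero. It is therefore at most $2C(\sigma_0)/\sigma^2$ for a suitable constant $C(\sigma_0)$.

Each factor of $L_i^\lambda$ thus has conditional mean at most $\exp(\lambda(\lambda-1)C(\sigma_0)q^2/\sigma^2)$. Conditioning on one round at a time proves the claim. ∎

The last two lemmas are known results, which we state for reference.

**Lemma C.2** (reverse hypercontractivity; Borell, 1982; see also Mossel et al., 2013). *Let $X$ and $Y$ be jointly Gaussian standard vectors with $\operatorname{Cov}(X,Y)=\varrho I$. Let $p_1,p_2\in(0,1)$ satisfy $0\le\varrho\le\sqrt{(1-p_1)(1-p_2)}$. For all functions $f_1,f_2\ge0$,*
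$$\mathbb E[f_1(X)f_2(Y)]\ge\big(\mathbb Ef_1(X)^{p_1}\big)^{1/p_1}\big(\mathbb Ef_2(Y)^{p_2}\big)^{1/p_2}.$$

**Lemma C.3** (Hermite analysis; see O'Donnell, 2014, Chapter 11). *Let $x\sim\mathcal N(0,I_d)$, and let $\mathrm{He}(x)$ be the order-$k$ Hermite tensor divided by $\sqrt{k!}$. For unit vectors $\theta,\theta'$, a bounded function $g$ and an order-$k$ tensor $a$,*
$$\mathbb E[g(\langle\theta,x\rangle)g(\langle\theta',x\rangle)]=\sum_j\hat g_j^2\langle\theta,\theta'\rangle^j,\qquad\mathbb E[g(\langle\theta,x\rangle)\mathrm{He}(x)]=\hat g_k\theta^{\otimes k},\qquad\mathbb E\langle a,\mathrm{He}(x)\rangle^2\le\|a\|^2.$$
*Moreover, every polynomial $P$ of degree at most $k$ satisfies $(\mathbb E|P(x)|^n)^{1/n}\le(n-1)^{k/2}(\mathbb EP(x)^2)^{1/2}$ for $n\ge2$.*
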